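\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Two Predicted Moments Generate an It\^o Process:\\
A Sharp Convergence Theorem for Neural Jump ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
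\maketitle

\begin{abstract}
In this work, we study when a model that only predicts the mean and covariance of the next increment can generate the law of an It\^o process. \citet{CKT} proposed such a generator based on Neural Jump ODEs and identified its limit for Markov diffusions, under a stability hypothesis. We prove that the generator converges for every non-degenerate It\^o process whose coefficients have finite moments and whose volatility is $1/2$-H\"older in conditional $L^p$ for some $p>2$. The coefficients may depend on the whole path and on arbitrary hidden factors. No Markov property, uniqueness or stability is assumed, and the predictions need to be accurate only on true data. The conditional laws of the future converge as well, uniformly in the starting time. The initial volatility must either be known or be learned from a number of observations that may grow arbitrarily slowly. The theorem is sharp in four respects. It fails for every modulus of continuity rougher than $h^{1/2}$, for $p=2$, for unknown initial volatility without such observations, and for every weaker order of prediction accuracy. In the first three cases it fails even with exact predictions.
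\end{abstract}

\section{Introduction}

We are given observations of a $d$-dimensional It\^o process
\begin{equation}\label{eq:X}
 \dd X_t=\mu_t\dd t+\sigma_t\dd W_t,\qquad \Sigma_t:=\sigma_t\sigma_t^\top,\qquad t\in[0,T],
\end{equation}
with unknown adapted coefficients, and we want to sample new paths. \citet{CKT} reduce this task to forecasting. A Neural Jump ODE (NJODE) learns the first two conditional moments of the next increment given the past observations. One draws a Gaussian increment with these moments, treats it as a new observation, and repeats. Training involves neither simulation nor an adversary.

The method is designed for path-dependent and partially observed dynamics. Its convergence theorem \citep[Theorem~6.3]{CKT}, however, concerns Markov diffusions, and it assumes that the cluster point of the generated laws solves the limiting martingale problem. We ask whether the method works in the generality for which it was designed.

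\paragraph{The obstacle}
Let $X$ be a driftless price with hidden stochastic volatility. As a functional of the observed path, $\Sigma_t$ is the left derivative of the quadratic variation. The martingale problem with this coefficient is solved by \emph{every} driftless It\^o process with continuous volatility. So the limiting coefficients say nothing about the law, and even a proof of stability would not identify the limit. Moreover, the model has two sources of noise, while the generator draws one Gaussian number per step. The dynamics of the volatility have to emerge from the way in which the predictor reacts to its own samples.

\paragraph{Main result}
Theorem~\ref{thm:main} shows that they do emerge, with the correct law, whenever the volatility is as regular as a Brownian path. It covers path-dependent equations with merely measurable drift, Heston and log-normal volatility models, fractional volatility with Hurst index above $1/2$, and any subset of the coordinates of such a system. The only requirement on the predictor is that its excess least-squares risk on true paths, summed over the steps, tends to zero. Its values on other inputs are arbitrary.

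\paragraph{Sharpness}
Beyond this class the same generator can be entirely wrong. For any modulus rougher than $h^{1/2}$, we construct a process that is far from Brownian motion, but for which exact predictions generate Brownian motion along a sequence of grids. If the volatility has a single jump, the generator can almost completely miss a regime that has probability above $1/3$. The same can happen when it starts from a sparse history that leaves the current volatility uncertain. Finally, $L^1$-consistency of the learned coefficients is insufficient even when $X$ is a Brownian motion.

\paragraph{Idea of the proof}
We compare the generator directly with the true process on a grid of mesh $\delta$. The hidden volatility can be filtered with error $\delta^{1/4}$. Since two moments are matched, this error enters the law of one step only through its square. One step therefore costs $O(\delta)$ in squared Hellinger distance, and the likelihood ratio $L_n$ of the entire sequence stays of order one. In general it does not tend to $1$ in probability. We prove that it tends to $1$ \emph{weakly}: its increments are asymptotically orthogonal to every fixed martingale in the filtration of $X$. Hence no fixed functional of the path detects the change of measure.

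\subsection{Related Work}

NJODEs and their prediction guarantees were developed by \citet{HKT}, \citet{KNT} and \citet{KLT}. The generator is that of \citet{CKT}. \citet{Guo} generate non-Markovian series by diffusion bridges, whose score encodes the full conditional law of the next observation. Here only two of its moments are available. The mimicking theorems of \citet{Gyongy} and \citet{BS} also use conditional expectations of the coefficients. They match fixed-time laws of the state or of certain path functionals.

The closest results come from econometrics. \citet{Nelson} discovered that a conditionally Gaussian recursion with one noise can converge to a diffusion with two. \citet{NF94} derived the filtering rate $\delta^{1/4}$. \citet{NF95} showed that a misspecified ARCH model gives consistent forecasts if it filters consistently and specifies the first two conditional moments of \emph{all state variables} of a Markov system correctly. We assume no state-space structure, and only moments of the observed increments are specified. \citet{CS} relate stochastic and path-dependent volatility models through approximate filters. \citet{Wang} proved that GARCH and its diffusion limit are not statistically equivalent, which warns against expecting convergence in total variation.

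\citet{MZ} proved that a sampled It\^o process with It\^o volatility is contiguous to an approximation in which the \emph{true} volatility is frozen over short blocks, and they found the stable limit of the likelihood ratio. Our change of measure is in this spirit. The generator, however, has no access to the true volatility and has to produce its dynamics. We also use Hellinger processes and the decomposition of test martingales familiar from stable convergence \citep[Chapters~V and~IX]{JS}. Lemma~\ref{lem:flow} is a continuous version of the coefficient-freezing method of \citet{FP}. Our counterexamples exploit that a posterior need not remain a martingale when one samples from an approximate predictive law. That martingale property is the basis of predictive resampling \citep{FHW}.

\subsection{Outline of the Work}

Section~\ref{sec:setting} gives the setting, and Section~\ref{sec:main} states the convergence theorem and its consequence for NJODEs. Section~\ref{sec:step} analyses one step of the generator. Section~\ref{sec:conv} combines the steps and proves the theorem. Section~\ref{sec:sharp} contains the counterexamples. Two standard lemmas are proved in the appendix.

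\section{Problem Setting}\label{sec:setting}

\subsection{Stochastic Process and Assumptions}

Let $X$ satisfy \eqref{eq:X} on a filtered probability space $(\Omega,\F,(\F_t),\P)$ with the usual conditions. The coefficients are progressively measurable, and $W$ has any finite dimension. We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|_j$ for the norm of $L^j(\P)$.

\begin{assumption}\label{ass}
The process $\Sigma$ is continuous and takes values in the positive definite matrices. There are $p>2$ and a random variable $K\ge1$ with finite moments of all orders such that $|\mu_t|+|\Sigma_t|\le K$ for all $t$, and
\begin{equation}\label{eq:holder}
 \E\big[|\Sigma_t-\Sigma_s|^p\,\big|\,\F_s\big]\le \E[K\mid\F_s]\,(t-s)^{p/2},\qquad 0\le s\le t\le T.
\end{equation}
\end{assumption}

\begin{example}\label{ex}
Given the bound on $|\mu|+|\Sigma|$, condition \eqref{eq:holder} holds, after enlarging $K$, in each of the following cases. For (i) and (ii), use the Burkholder--Davis--Gundy (BDG) inequality.
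\begin{enumerate}[label=(\roman*),nosep]
\item $|\Sigma_t-\Sigma_s|\le C(\sqrt{t-s}+\sup_{s\le u\le t}|X_u-X_s|)$, as for Lipschitz path-dependent coefficients.
\item $\Sigma$ is an It\^o process whose coefficients are dominated by a variable with all moments.
\item The $1/2$-H\"older norm of $\Sigma$ has all moments.
\end{enumerate}
Case (ii) contains the two test cases of \citet{CKT}, geometric Brownian motion and the Ornstein--Uhlenbeck process. It also contains the log-price in log-normal volatility models and in the Heston model under Feller's condition. Case (iii) contains $\Sigma=\exp(B^H)$ for a fractional Brownian motion with $H>1/2$. Assumption~\ref{ass} is preserved when coordinates of $X$ are deleted.
\end{example}

\subsection{Information $\sigma$-algebras and Predictors}

The \emph{history} $O$ is an $\F_0$-measurable variable with values in a Polish space, and it determines $X_0$. It may consist of $X_0$ alone, or also contain irregular and incomplete observations made before time $0$. We call $\Sigma_0$ \emph{known} if it is a function of $O$. For $n\ge T$ put
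\[
 \delta=T/n,\qquad t_k=k\delta,\qquad \xi_k=\delta^{-1/2}(X_{t_k}-X_{t_{k-1}}),\qquad \A_k=\boldsymbol\sigma(O,\xi_1,\dots,\xi_k).
\]
The idealized estimators of \citet{CKT} are
\[
 \hat\mu_k=\delta^{-1/2}\,\E[\xi_k\mid\A_{k-1}],\qquad \hat\Sigma_k=\E[\xi_k\xi_k^\top\mid\A_{k-1}].
\]
A \emph{predictor} consists of Borel functions $\mu^n_k,\Sigma^n_k$ of $(O,\xi_1,\dots,\xi_{k-1})$, with $\Sigma_k^n$ symmetric and positive semi-definite. Its error along the true path is
\begin{equation}\label{eq:error}
 \mathcal E_n=\sum_{k=1}^n\Big(\delta\,|\mu^n_k-\hat\mu_k|^2+|\Sigma^n_k-\hat\Sigma_k|^2\Big).
\end{equation}
Thus $\E[\mathcal E_n]$ is the amount by which the least-squares loss
$\sum_k\E\big[|\xi_k-\sqrt\delta\mu_k^n|^2+|\xi_k\xi_k^\top-\Sigma_k^n|^2\big]$
exceeds its minimum. We identify $\A_k$-measurable variables with fixed Borel functions of $(O,\xi_1,\dots,\xi_k)$.

\section{The Generative Procedure and Its Guarantees}\label{sec:main}

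The generator started at step $k$ keeps the true values $O,\xi_1,\dots,\xi_k$. For $i=k+1,\dots,n$ it draws
\[
 \xi_i\sim\mathcal N\big(\sqrt\delta\,\mu_i^n,\ \Sigma_i^n\big),
\]
where the predictor is evaluated on the sequence produced so far. It returns the piecewise linear path that starts at $X_0$ and has increments $\sqrt\delta\,\xi_i$. We denote the resulting $\A_k$-measurable random law by $\Q^n_k$, and the expectation of a path functional $F$ under it by $\Q^n_k[F]$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\mathcal E_n\to0$ in probability. If $\Sigma_0$ is known, put $k_n=0$. Otherwise let $k_n\le n$ be any integers with $k_n\to\infty$. Then, for every bounded continuous $F\colon C([0,T];\R^d)\to\R$,
\begin{equation}\label{eq:main}
 \max_{k_n\le k\le n}\Big|\Q^n_k[F]-\E[F(X)\mid\A_k]\Big|\longrightarrow0\qquad\text{in probability}.
\end{equation}
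In particular, if $\Sigma_0$ is known, the paths generated from time $0$ converge in law to $X$.

Moreover, the generated sequences are contiguous to the true ones: if $A_n$ are Borel sets of sequences $(O,\xi_1,\dots,\xi_n)$ with $\P(A_n)\to0$, then $\E[\Q^n_{k_n}(A_n)]\to0$.
\end{theorem}

To apply this to NJODEs, let $O=X_0$. Let the training paths be observed completely at time $0$, and then at random times $s_1<s_2<\cdots$ through random masks, all independent of $X$. Let $\mathcal B_i$ be generated by $s_i$ and by the times, masks and values of all earlier observations. Let $Z$ be the squared increment since the last observation, as in \citet{CKT}. Consider a sequence of models with outputs $G^j$ and positive semi-definite $S^j$ such that, for every $i$,
\begin{equation}\label{eq:NJ}
 \E\Big[\1_{\{s_i\le T\}}\Big(\big|G^j_{s_i-}-\E[X_{s_i}\mid\mathcal B_i]\big|+\big|S^j_{s_i-}-\E[Z_{s_i-}\mid\mathcal B_i]\big|\Big)\Big]\xrightarrow{j\to\infty}0 .
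\end{equation}
Given the training data, \eqref{eq:NJ} is what the NJODE convergence theorems provide for empirical loss minimizers, as the network and the training set grow \citep[Theorems~4.1 and~4.4]{KLT}. Their hypotheses are verified for bounded continuous path-dependent coefficients in \citet[Proposition~2.4]{CKT}.

\begin{cor}\label{cor}
Let Assumption~\ref{ass} and \eqref{eq:NJ} hold. Suppose that for every $n$ in an infinite set there is a positive probability that $s_i=t_i$ for all $i\le n$ and that these observations are complete. Then there are numbers $j(n)$ such that, for any $j_n\ge j(n)$, the conclusions of Theorem~\ref{thm:main} hold along this set for
\[
 \mu_k^n=(G^{j_n}_{t_k-}-X_{t_{k-1}})/\delta,\qquad \Sigma_k^n=S^{j_n}_{t_k-}/\delta .
\]
\end{cor}

\begin{proof}
Fix $n$. The event in the statement is independent of $X$. On it, the conditional expectations in \eqref{eq:NJ} equal $X_{t_{i-1}}+\delta\hat\mu_i$ and $\delta\hat\Sigma_i$. So the error \eqref{eq:error} of model $j$ tends to $0$ in probability as $j\to\infty$. Choose $j(n)$ such that $\P(\mathcal E_n>1/n)\le1/n$ for all $j\ge j(n)$.
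\end{proof}

\begin{rem}
The bias-corrected target of \citet{CKT} differs from $\hat\Sigma_k$ by $\delta\hat\mu_k\hat\mu_k^\top$, so it can replace $\hat\Sigma_k$ in \eqref{eq:error}. Theorem~\ref{thm:main} and Corollary~\ref{cor} are qualitative and give no rate or sample size. They do not cover degenerate $\Sigma$, nor, in general, Markov diffusions whose diffusion coefficient is only H\"older continuous in space.
\end{rem}

\section{Theoretical Guarantees for a Single Step}\label{sec:step}

In Sections~\ref{sec:step} and~\ref{sec:conv} the hypotheses of Theorem~\ref{thm:main} are in force.

\subsection{Reduction and Notation}

We may assume that $(\F_t)$ is the usual augmentation of the filtration generated by $O$ and $X$. Indeed, $\Sigma$ is adapted to this filtration, being the derivative of $[X]$. Replace $\mu$ by its optional projection and $K$ by $\sup_t\E[K\mid\F_t]$, both taken in the smaller filtration. Assumption~\ref{ass} is preserved, by the tower property and Doob's inequality. The process $X^c=X-X_0-\int\mu\dd t$ is then a martingale with quadratic variation $\int\Sigma\dd t$. From now on $W$ denotes the Brownian motion $\int\Sigma^{-1/2}\dd X^c$.

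Fix $2<2b<r<\min(p,4)$ and put $m=\lceil\delta^{-1/2}\rceil$. Let $\eps_k=\sqrt\delta$ if $\Sigma_0$ is known, and $\eps_k=\max(\sqrt\delta,1/k)$ otherwise. Then
\begin{equation}\label{eq:eps}
 \eps_k=\sqrt\delta\ \text{ for }k>m,\qquad \sum_{k_n<k\le m}\eps_k^2\to0,\qquad \sum_{k_n<k\le n}\eps_k^{2b}\to0 .
\end{equation}
Let $\C_R$ be the convex set of symmetric matrices with eigenvalues in $[1/R,R]$. Fix $R>1$ and put
\[
 \Omega_R=\{\Sigma_t\in\C_R\text{ for all }t\le T\}.
\]
The constants $C$ and $N$ may change from line to line. They may depend on $R$, but not on $n$ or $k$.

At step $k$ we write $\E^-$ and $\P^-$ for conditioning on $\A_{(k-1-m)^+}$. For a random variable $U$ and a number $c>0$,
\[
 U\preceq c\quad\text{means}\quad \E^-|U|^r\le Cc^r\,\E^-[K^N],\qquad\qquad U=O_b(c)\quad\text{means}\quad\|U\|_b\le Cc .
\]
The relation $\preceq$ obeys Minkowski's inequality and is preserved by $\E[\,\cdot\mid\A_{k-1}]$. The symbol $\Xi$ denotes variables that are bounded in every $L^j$, $j<\infty$, uniformly in $n$ and $k$. Since $2b<r$, H\"older's inequality gives
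\begin{equation}\label{eq:rule}
 U\preceq c,\quad U'\preceq c'\qquad\Longrightarrow\qquad \Xi\,|U|\,|U'|=O_b(cc').
\end{equation}

Let $\phi_a$ be the density of $\mathcal N(0,a)$, and let $h^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. For probability densities we also use the metric $D(f,\tilde f)=\|f^{1/r}-\tilde f^{1/r}\|_{L^r(\R^d)}\le2$. Pointwise, up to constants depending on $r$,
\begin{equation}\label{eq:D}
 |f^{1/r}-\tilde f^{1/r}|\asymp|f-\tilde f|\,(f+\tilde f)^{1/r-1}.
\end{equation}
If $a\in\C_{8R}$, the distance between $\mathcal N(x,a)$ and $\mathcal N(\tilde x,\tilde a)$ satisfies
\begin{equation}\label{eq:gauss}
 h\le C(|x-\tilde x|+|a-\tilde a|),\qquad\text{and the same holds for $D$ if $\tilde a$ is invertible.}
\end{equation}
This follows by differentiation when the parameters are close, and from the boundedness of both distances otherwise.

\subsection{One Generated Step as a Change of Measure}

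Let $P_k$ be the conditional law of $\xi_k$ given $\A_{k-1}$. The next result says that a generated step is, up to a negligible error, a small bounded tilt of $P_k$. The tilt is almost a stochastic integral against $W$, and yet it is almost uncorrelated with the increment of $X$.

\begin{prop}\label{prop:step}
There are $\A_{k-1}$-measurable random functions $g_k\colon\R^d\to[-1,1]$ such that the variables $G_k=g_k(\xi_k)$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\E[G_k\mid\A_{k-1}]=0$ and $G_k\preceq\eps_k$.
\item $G_k=I_k+O_b(\eps_k^2)$, where $I_k=\int_{t_{k-1}}^{t_k}H_t\cdot\mathrm dW_t$ for a predictable $H$ with $\E\int|H_t|^2\dd t<\infty$. Moreover, $\E[G_k\xi_k\mid\A_{k-1}]=O_b(\eps_k^2)$.
\item $\1_{\Omega_R}\sum_{k>k_n}h^2\big((1+g_k)P_k,\ \mathcal N(\sqrt\delta\mu_k^n,\Sigma_k^n)\big)\to0$ in probability.
\end{enumerate}
\end{prop}

We prepare the proof with three lemmas. Fix $k$, and write $\A=\A_{k-1}$ and $\eps=\eps_k\in[\sqrt\delta,1]$. Let $\Pi$ be the nearest-point projection onto $\C_{4R}$, which is $1$-Lipschitz. For $s\in[0,1]$ define
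\[
 a_s=\Pi(\Sigma_{t_{k-1}+s\delta}),\quad v_s=\sqrt\delta\,\mu_{t_{k-1}+s\delta},\quad Y_s=\int_0^sv_u\dd u+\int_0^sa_u^{1/2}\dd\bar W_u,\quad S=\E[a_0\mid\A],
\]
where $\bar W_s=\delta^{-1/2}(W_{t_{k-1}+s\delta}-W_{t_{k-1}})$. Then $Y_1=\xi_k$ almost surely on the event that $\Sigma$ stays in $\C_{4R}$ during the step. Expectations given $\A$ are computed with a regular conditional distribution.

\begin{lemma}[Filtering error]\label{lem:filter}
We have $|a_0-S|^2\preceq\eps$.
\end{lemma}

\begin{proof}
Since $a_0$ is bounded, we may assume $\eps<1$. Let $1\le l\le m$. If $l<k$, put $\Sigma^{(l)}=l^{-1}\sum_{i=k-l}^{k-1}\xi_i\xi_i^\top$. If $l\ge k$ and $\Sigma_0$ is known, put $\Sigma^{(l)}=\Sigma_0$. In both cases $\Sigma^{(l)}$ is $\A$-measurable, and $\Sigma^{(l)}-\Sigma_{t_{k-1}}=E_1+E_2$ with
\begin{equation}\label{eq:biasvar}
 \E^-|E_1|^p\le(l\delta)^{p/2}\,\E^-[K],\qquad \E^-|E_2|^j\le C_j\,l^{-j/2}\,\E^-[K^{2j}]\quad(j\ge2).
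\end{equation}
In the second case this is \eqref{eq:holder}, with $E_2=0$. In the first case, let $E_1$ be the average of $\Sigma_t-\Sigma_{t_{k-1}}$ over $[t_{k-1-l},t_{k-1}]$ and apply \eqref{eq:holder}. To bound $E_2$, let $\xi_i^c$ be the normalized increments of $X^c$. The variables $\xi^c_i(\xi_i^c)^\top-\delta^{-1}\int_{t_{i-1}}^{t_i}\Sigma_t\dd t$ are martingale differences, so their average obeys the stated bound by the BDG inequality. Replacing $\xi^c_i$ by $\xi_i$ changes each term by at most $C\sqrt\delta(K^2+|\xi_i^c|^2)$, and $\sqrt\delta\le2l^{-1/2}$. This proves \eqref{eq:biasvar}.

Let $a_0'$ be a conditionally independent copy of $a_0$ given $\A$. We bound the tail of $|a_0-a_0'|$ with a different window for each level. Choose $\eta\in(0,1)$ with $p(2-\eta)>2r$, and $j$ with $j\eta>2r$. For $u\ge1$ with $u\sqrt\eps\le\operatorname{diam}\C_{4R}$, take
\[
 l=\lceil u^{2\eta-2}/(2\eps)\rceil\asymp u^{2\eta-2}/\eps .
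\]
Then $l\le m$. If $\Sigma_0$ is not known, then $k\ge2$ and $l\le\lceil k/2\rceil<k$, so $\Sigma^{(l)}$ is always defined. Compare both $a_0$ and $a_0'$ with $\Pi(\Sigma^{(l)})$. Using \eqref{eq:biasvar} and $\delta\le\eps^2$, we get
\[
 \P^-\big(|a_0-a_0'|>4u\sqrt\eps\big)\le2\,\P^-\big(|E_1+E_2|>2u\sqrt\eps\big)\le C\big(u^{-p(2-\eta)}+u^{-j\eta}\big)\E^-[K^{2j}].
\]
For larger $u$ the left side vanishes. Integrating against $u^{2r-1}\dd u$ gives $\E^-|a_0-a_0'|^{2r}\le C\eps^r\E^-[K^{2j}]$. Jensen's inequality completes the proof.
\end{proof}

Next we control the variation of the coefficients within the step. For $s<1$ put
\[
 \bar a_s=(1-s)a_0+(1-s)\int_0^s\frac{a_u}{(1-u)^2}\dd u,\qquad \psi_s(x)=\phi_{(1-s)\bar a_s}(x-Y_s),\qquad \rho_s(x)=\E[\psi_s(x)\mid\A].
\]
The weights in $\bar a_s$ sum to one, so $\bar a_s\in\C_{4R}$. They are chosen so that $\frac{\mathrm d}{\mathrm ds}[(1-s)\bar a_s]=a_s-2\bar a_s$. It\^o's formula and the heat equation therefore give
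\begin{equation}\label{eq:ito}
 \mathrm d\psi_s=-\nabla\psi_s\cdot a_s^{1/2}\dd\bar W_s+\zeta_s\psi_s\dd s,\qquad \zeta_s\psi_s:=-v_s\cdot\nabla\psi_s+\operatorname{tr}\big((a_s-\bar a_s)\nabla^2\psi_s\big).
\end{equation}

\begin{lemma}[Variation within a step]\label{lem:flow}
The variable $\kappa_s=\|\zeta_s\|_{L^r(\psi_s)}$ satisfies $\kappa_s\preceq\eps(1-s)^{-1/2}$, uniformly in $s$. Given $\A$, the variable $Y_1$ has a density $f$, and almost surely $\rho_s\to f$ in $L^1(\R^d)$ as $s\uparrow1$. Moreover, $\sup_{s<1}D(\rho_s,f)\preceq\eps$.
\end{lemma}

\begin{proof}
By \eqref{eq:holder}, $a_s-a_u\preceq\eps(1-u)^{1/2}$ for $u\le s$. Hence
\[
 a_s-\bar a_s\preceq\eps(1-s)\Big(1+\int_0^s(1-u)^{-3/2}\dd u\Big)\le3\eps(1-s)^{1/2}.
\]
Gaussian scaling gives $\kappa_s\le C|v_s|(1-s)^{-1/2}+C|a_s-\bar a_s|(1-s)^{-1}$, which proves the first claim.

Taking conditional expectations in \eqref{eq:ito} yields $\partial_s\rho_s=\E[\zeta_s\psi_s\mid\A]$ for almost every $s$. By H\"older's inequality,
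$|\partial_s\rho_s|^r\le\rho_s^{r-1}\,\E[|\zeta_s|^r\psi_s\mid\A]$, and so
\[
 \int_0^1\big\|\partial_s\rho_s^{1/r}\big\|_{L^r(\R^d)}\dd s\le\int_0^1\E[\kappa_s^r\mid\A]^{1/r}\dd s\preceq\eps .
\]
Thus the curve $s\mapsto\rho_s^{1/r}$ almost surely has finite length in $L^r(\R^d)$. Call its limit $f^{1/r}$. The stated convergence and bound follow. Since $\psi_s$ converges weakly to the point mass at $Y_1$, the limit $f$ is the conditional density of $Y_1$.
\end{proof}

Let $q$ be the Gaussian density with the same mean and covariance as $f$. This mean is $\sqrt\delta\hat\mu_k$, and we call the covariance $\Gamma$.

\begin{lemma}[Gaussian approximation]\label{lem:gauss}
We have $\Gamma-S\preceq\eps$, $D(f,\phi_S)\preceq\eps$ and $D(f,q)\preceq\eps$.
\end{lemma}

\begin{proof}
Put $w_S(x)=\frac12(S^{-1}xx^\top S^{-1}-S^{-1})$. For $a\in\C_{4R}$, the function $\lambda=\log(\phi_a/\phi_S)$ satisfies
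\[
 |\lambda|\le C|a-S|(1+|x|^2),\qquad |\lambda-\operatorname{tr}(w_S(a-S))|\le C|a-S|^2(1+|x|^2).
\]
Since $|e^\lambda-1-\lambda|\le\lambda^2(1+e^\lambda)$, it follows that
\begin{equation}\label{eq:taylor}
 \big|\phi_a-\phi_S-\operatorname{tr}(w_S(a-S))\,\phi_S\big|\le C|a-S|^2(1+|x|^4)(\phi_a+\phi_S).
\end{equation}
Take $a=a_0$ and condition on $\A$. The linear term vanishes, and H\"older's inequality gives
\[
 |\rho_0-\phi_S|^r\le C(\rho_0+\phi_S)^{r-1}(1+|x|^4)^r\,\E\big[|a_0-S|^{2r}(\phi_{a_0}+\phi_S)\,\big|\,\A\big].
\]
By \eqref{eq:D}, $D(\rho_0,\phi_S)^r\le C\,\E[|a_0-S|^{2r}\mid\A]$. Lemmas~\ref{lem:filter} and~\ref{lem:flow} now give $D(f,\phi_S)\preceq\eps$. Finally, $\sqrt\delta\hat\mu_k\preceq\eps$, and It\^o's formula gives
\[
 \Gamma-S=\E\Big[\int_0^1\big(a_s-a_0+Y_sv_s^\top+v_sY_s^\top\big)\dd s\,\Big|\,\A\Big]-\delta\hat\mu_k\hat\mu_k^\top\preceq\eps .
\]
Hence $D(\phi_S,q)\preceq\eps$ by \eqref{eq:gauss}.
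\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
\emph{Step 1: the tilt for $Y_1$.}
Let $E=\{x:|q-f|>f/2\}$. Put $g=q/f-1$ outside $E$ and $g=0$ on $E$, so that $|g|\le1/2$. On $E$ we have $f+q\le5|q-f|$. Hence \eqref{eq:D} gives
\begin{equation}\label{eq:trunc}
 \int|g|^rf+\int_E(f+q)\le C\,D(f,q)^r .
\end{equation}
For any density $\tilde f$ we have $\|g\|_{L^r(\tilde f)}\le\|g\|_{L^r(f)}+D(f,\tilde f)$. Also $\E[\int|g|^r\psi_s\mid\A]=\int|g|^r\rho_s$. By Lemmas~\ref{lem:flow} and~\ref{lem:gauss}, uniformly in $s<1$,
\begin{equation}\label{eq:gnorm}
 g(Y_1)\preceq\eps,\qquad \|g\|_{L^r(f)}+\|g\|_{L^r(\phi_S)}+\|g\|_{L^r(\psi_s)}\preceq\eps .
\end{equation}

Let $w$ be a monomial of degree at most two. Since $\int w(q-f)=0$, we have $\int gwf=\int_Ew(f-q)$. H\"older's inequality, \eqref{eq:trunc} and \eqref{eq:D} yield
\begin{align*}
 \Big|\int gwf\Big|&\le C\,D(f,q)^2\,\|w\|_{L^{r/(r-2)}(f+q)},\\
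 \Big|\int gw(\phi_S-f)\Big|&\le C\,D(f,\phi_S)\,\|g\|_{L^r(f+\phi_S)}\,\|w\|_{L^{r/(r-2)}(f+\phi_S)} .
\end{align*}
The norms of $w$ are of type $\Xi$. So \eqref{eq:rule} gives
\begin{equation}\label{eq:poly}
 \int gwf=O_b(\eps^2),\qquad \int gw\phi_S=O_b(\eps^2).
\end{equation}

\emph{Step 2: martingale representation.}
Put $U_s=\int g\psi_s$. We first estimate $U_0=\int g\phi_{a_0}$ by integrating \eqref{eq:taylor} against $g$. The polynomial $1+\operatorname{tr}(w_S(a_0-S))$ has degree at most two and bounded coefficients, so it contributes $O_b(\eps^2)$ by \eqref{eq:poly}. The remainder is at most $C|a_0-S|^2\|g\|_{L^r(\psi_0+\phi_S)}$. This is $O_b(\eps^2)$ by Lemma~\ref{lem:filter}, \eqref{eq:gnorm} and \eqref{eq:rule}. Thus $U_0=O_b(\eps^2)$.

By \eqref{eq:ito}, $U_s-U_0$ is a stochastic integral against $\bar W$ plus a drift. The total variation of this drift is at most
\[
 \int_0^1\kappa_s\,\|g\|_{L^r(\psi_s)}\dd s=O_b(\eps^2).
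\]
It is also bounded by $\int_0^1\kappa_s\dd s\in L^2$. Since $|U_s|\le1/2$, the stochastic integral is an $L^2$-bounded martingale on $[0,1)$.

Furthermore, $U_s\to g(Y_1)$ in $L^1$ as $s\uparrow1$. To see this, condition on $\A$. For bounded continuous $\tilde g$ we have $\int\tilde g\psi_s\to\tilde g(Y_1)$. Since $\rho_s\to f$ in $L^1(\R^d)$,
\[
 \limsup_{s\uparrow1}\E\big[|U_s-g(Y_1)|\,\big|\,\A\big]\le2\|g-\tilde g\|_{L^1(f)},
\]
and the right side can be made arbitrarily small. We conclude that
\begin{equation}\label{eq:rep}
 g(Y_1)=I+O_b(\eps^2),
\end{equation}
where $I$ is a square-integrable stochastic integral against $W$ over the step.

\emph{Step 3: from $Y_1$ to $\xi_k$.}
Let $B_k=\{S\in\C_{2R}\}\in\A$, and let $\iota$ be the indicator of $B_k\cap\{Y_1\ne\xi_k\}$. If $\iota=1$, some $a_s$ lies on the boundary of $\C_{4R}$, at distance at least $1/(4R)$ from $S$. Thus
\[
 \iota\le C\big(|a_0-S|^2+\sup_s|a_s-a_0|\big).
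\]
Since $p>2$, Kolmogorov's continuity estimate and \eqref{eq:holder} give $\sup_s|a_s-a_0|\preceq\sqrt\delta$. Therefore $\iota\preceq\eps$. As $\iota$ is an indicator, we get
\begin{equation}\label{eq:iota}
 \E[\iota]\le C\eps^r,\qquad \Xi\,\iota=O_b(\eps^2).
\end{equation}
Define
\[
 g_k=\1_{B_k}(g-c),\qquad c=\E[g(\xi_k)\mid\A].
\]
Then $|g_k|\le1$, and
\[
 \1_{B_k}|g(\xi_k)-g(Y_1)|\le\iota,\qquad \1_{B_k}|c|\le\E[\iota\mid\A]+C\,D(f,q)^r .
\]
Part (a) follows from \eqref{eq:gnorm}. The first half of (b) follows from \eqref{eq:rep} and \eqref{eq:iota}, with $I_k=\1_{B_k}I$. For the second half,
\[
 \big|\E[G_k\xi_k\mid\A]\big|\le\Big|\int g(x)\,x\,f(x)\dd x\Big|+\E\big[(|\xi_k|+|Y_1|)\iota\,\big|\,\A\big]+\1_{B_k}|c|\,\sqrt\delta|\hat\mu_k|=O_b(\eps^2).
\]

\emph{Step 4: proof of (c).}
By \eqref{eq:trunc}, on $B_k$ the total variation distance between $(1+g_k)P_k$ and $q$ is at most $C(\E[\iota\mid\A]+D(f,q)^r)$. Hence
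\[
 \E\big[\1_{B_k}h^2((1+g_k)P_k,q)\big]\le C\eps^r .
\]
On the event $B_k'=\{\Gamma\in\C_{8R}\}$, \eqref{eq:gauss} gives
\[
 h^2\big(q,\mathcal N(\sqrt\delta\mu_k^n,\Sigma_k^n)\big)\le C\big(\delta|\mu_k^n-\hat\mu_k|^2+|\Sigma_k^n-\hat\Sigma_k|^2+|\hat\Sigma_k-\Gamma|^2\big).
\]
Here $\1_{B_k}|\hat\Sigma_k-\Gamma|\le\delta|\hat\mu_k|^2+\E[(|\xi_k|^2+|Y_1|^2)\iota\mid\A]$. By H\"older's inequality, the second moment of this variable is at most $C\delta^2+C\E[\iota]^{2b/r}\le C\eps^{2b}$. Finally, Lemmas~\ref{lem:filter} and~\ref{lem:gauss} and Markov's inequality give $\P(\Omega_R\setminus(B_k\cap B_k'))\le C\eps^r$. Sum these bounds over $k>k_n$, and use \eqref{eq:eps} and $\mathcal E_n\to0$.
\end{proof}

\section{Convergence of the Generated Laws}\label{sec:conv}

For each $n$, let $\nu=\nu_n$ be a stopping time of $(\A_k)$ with $k_n\le\nu\le n$. Fix a second constant $R'>1$, on which constants may now also depend. Put
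\[
 e_k=\E[G_k^2\mid\A_{k-1}],\qquad \chi_k=\1\Big\{\nu<k,\ \sum_{k_n<i\le k}e_i\le R'\Big\},\qquad L_k=\prod_{i\le k}(1+\chi_iG_i).
\]
Then $L$ is a non-negative $(\A_k)$-martingale with mean one. For every integer $j\ge2$ we have $\E[(1+\chi_kG_k)^j\mid\A_{k-1}]\le1+2^j\chi_ke_k$. So $L_k^j\exp(-2^j\sum_{i\le k}\chi_ie_i)$ is a supermartingale, and
\begin{equation}\label{eq:Lmom}
 \E[L_k^j]\le\exp(2^jR').
\end{equation}

\begin{lemma}[The likelihood ratio tends weakly to one]\label{lem:weak}
For every bounded $\F_T$-measurable $V$, we have $\E[L_nV]\to\E[V]$.
\end{lemma}

\begin{proof}
Write $\Lambda_k=L_{k-1}\chi_k$, so that $L_k-L_{k-1}=\Lambda_kG_k$. By Proposition~\ref{prop:step}(a), \eqref{eq:Lmom} and \eqref{eq:eps},
\[
 \|L_m-1\|_2^2\le C\sum_{k_n<k\le m}\eps_k^2\to0 .
\]
With $M_t=\E[V\mid\F_t]$, it remains to prove
\begin{equation}\label{eq:goal}
 \sum_{k>m}\E[\Lambda_kG_kM_{t_k}]\to0 .
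\end{equation}
Take the Kunita--Watanabe decomposition $M=M_0+J+M^\perp$, where $J=\int\gamma\cdot\mathrm dX^c$ and $M^\perp$ is strongly orthogonal to $W$. Since $J$ is continuous, $[M]=[J]+[M^\perp]$. So $\sup_t|M^\perp_t|$ has all moments, by the BDG inequality. Let $\Delta_k$ denote the increment over step $k$, and write
\[
 M_{t_k}=\E[V\mid\A_{k-1}]+\big(\bar M_k+\Delta_kM^\perp\big)+\Delta_kJ,\qquad \bar M_k=M_{t_{k-1}}-\E[V\mid\A_{k-1}].
\]
The first term contributes nothing to \eqref{eq:goal}, because $\E[G_k\mid\A_{k-1}]=0$.

Consider the second term. We have $\E[I_k(\bar M_k+\Delta_kM^\perp)\mid\F_{t_{k-1}}]=0$. Define $j$ by $1/b+2/j=1$. By Proposition~\ref{prop:step}(b) and \eqref{eq:Lmom}, the contribution is at most
\[
 C\delta\sum_k\big(\|\bar M_k\|_j+\|\Delta_kM^\perp\|_j\big)
\]
in absolute value. The part with $\bar M_k$ tends to zero by Lemma~\ref{lem:filtration} and bounded convergence. For the other part, $\delta\sum_k\|\Delta_kM^\perp\|_2\le\sqrt{\delta T}\,\|M_T^\perp\|_2\to0$. Interpolation with the uniform bound in $L^{2j}$ gives the same limit for $L^j$.

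Consider the third term. Given $\eta>0$, choose a bounded elementary predictable process $\gamma'$ with $\|\int_0^T(\gamma-\gamma')\cdot\mathrm dX^c\|_2\le\eta$. Let $\gamma^n$ equal $\gamma_k^n=\E[\gamma'_{t_{k-1}}\mid\A_{k-1}]$ on $(t_{k-1},t_k]$, and put $J^n=\int\gamma^n\cdot\mathrm dX^c$. By Lemma~\ref{lem:filtration}, $\gamma_t^n\to\gamma'_t$ in probability for all but finitely many $t$. Hence $\limsup_n\|J_T-J_T^n\|_2\le\eta$. Both $L$ and $J-J^n$ have orthogonal increments, so the Cauchy--Schwarz inequality gives
\[
 \Big|\sum_{k>m}\E\big[\Lambda_kG_k\,\Delta_k(J-J^n)\big]\Big|\le\|L_n\|_2\,\|J_T-J^n_T\|_2 .
\]
Finally, $\Delta_kX^c=\sqrt\delta\,\xi_k-\int_{t_{k-1}}^{t_k}\mu_t\dd t$. For $k>m$, Proposition~\ref{prop:step}(a,b) therefore gives
\[
 \big|\E[\Lambda_kG_k\Delta_kJ^n]\big|\le\|\gamma'\|_\infty\Big(\sqrt\delta\,\E\big[\Lambda_k|\E[G_k\xi_k\mid\A_{k-1}]|\big]+\delta\,\E\big[\Lambda_k|G_k|K\big]\Big)\le C\|\gamma'\|_\infty\delta^{3/2}.
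\]
Sum over $k$, let $n\to\infty$, and then let $\eta\to0$. This proves \eqref{eq:goal}.
\end{proof}

To remove the cut-off at $R'$, we need it to be rarely active under $L_n\cdot\P$, and not merely under $\P$. Lemma~\ref{lem:weak} applies only to events that do not depend on $n$. The next lemma provides such an event.

\begin{lemma}\label{lem:lln}
There is a finite $\F_T$-measurable variable $\Theta_R$, which does not depend on $n$ or $R'$, such that $\P(\sum_{k>k_n}e_k>\Theta_R+1)\to0$.
\end{lemma}

\begin{proof}
The variables $e_k$ do not depend on $R'$, and $\|e_k\|_b\le C\eps_k^2$. By \eqref{eq:eps}, the terms with $k_n<k\le m$ are negligible. For $k>m$ put $\bar e_k=\E[e_k\mid\A_{k-1-m}]$. Proposition~\ref{prop:step}(a), $K\ge1$ and Lemma~\ref{lem:filtration} give
\[
 \sum_{k>m}\bar e_k\le C\delta\sum_{k>m}\E[K^N\mid\A_{k-1-m}]\longrightarrow\Theta_R:=C\int_0^T\E[K^N\mid\F_{t-}]\dd t\qquad\text{in }L^1 .
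\]
Along each residue class modulo $m$, the variables $e_k-\bar e_k$ are martingale differences. Since $1<b<2$, Burkholder's inequality yields
\[
 \Big\|\sum_{k>m}(e_k-\bar e_k)\Big\|_b\le Cm\,\delta\,(n/m)^{1/b}\le C(m/n)^{1-1/b}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q^n=\E[\Q^n_\nu]$ be the law of the sequence that follows the true kernels $P_k$ up to step $\nu$ and the generator afterwards. Let $\tilde Q^n$ be the law of $(O,\xi_1,\dots,\xi_n)$ under $L_n\cdot\P$. Its kernels are $(1+\chi_kg_k)P_k$. Let $\mathcal H_n$ be the sum of the squared Hellinger distances between the kernels of $\tilde Q^n$ and $Q^n$.

Put $\Omega'=\Omega_R\cap\{\Theta_R+1\le R'\}$. By Lemma~\ref{lem:lln}, on $\Omega'$ we have $\chi_k=\1_{\{\nu<k\}}$ for all $k$, outside an event of vanishing probability. Proposition~\ref{prop:step}(c) then shows that $\P(\Omega'\cap\{\mathcal H_n>\eta\})\to0$ for each $\eta>0$. By \eqref{eq:Lmom} and Lemma~\ref{lem:weak},
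\[
 \limsup_n\tilde Q^n(\mathcal H_n>\eta)\le\lim_n\E[L_n\1_{\Omega\setminus\Omega'}]=1-\P(\Omega').
\]
Apply Lemma~\ref{lem:hellinger} and let $\eta\to0$. This gives
\begin{equation}\label{eq:TV}
 \limsup_n\,\sup_A|\tilde Q^n(A)-Q^n(A)|\le1-\P(\Omega').
\end{equation}
The right side is arbitrarily small if first $R$ and then $R'$ is large, since $\Sigma$ is continuous and positive definite. The law $Q^n$ depends on neither constant.

If $\P(A_n)\to0$, then $\tilde Q^n(A_n)\to0$ by \eqref{eq:Lmom}. Hence $Q^n(A_n)\to0$ by \eqref{eq:TV}. For $\nu=k_n$ this is the contiguity statement.

Let $X^n$ be the linear interpolation of $X$ on the grid. Then $F(X^n)\to F(X)$ in $L^2$. So $\tilde Q^n[F]=\E[L_nF(X^n)]\to\E[F(X)]$, by \eqref{eq:Lmom} and Lemma~\ref{lem:weak}. With \eqref{eq:TV} we obtain
\begin{equation}\label{eq:stop}
 \E\big[\Q^n_{\nu_n}[F]\big]\to\E[F(X)]\qquad\text{for all stopping times }k_n\le\nu_n\le n .
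\end{equation}
Put $d_k=\Q^n_k[F]-\E[F(X)\mid\A_k]$. Given $\eta>0$, let $\nu_n$ be the first $k\ge k_n$ with $d_k>\eta$, and $\nu_n=n$ if there is none. Since $\Q_n^n[F]=F(X^n)$,
\[
 \E[d_{\nu_n}]\ge\eta\,\P\Big(\max_{k\ge k_n}d_k>\eta\Big)-\|F(X^n)-F(X)\|_1 .
\]
The left side tends to zero by \eqref{eq:stop}. The same argument for $-F$ completes the proof of \eqref{eq:main}.
\end{proof}

\section{Counterexamples}\label{sec:sharp}

Throughout this section $d=T=1$, $\mu=0$ and $O=X_0=0$. We write $\Q^n=\Q_0^n$ and $\phi=\phi_1$. The \emph{exact generator} uses the predictor $(\hat\mu_k,\hat\Sigma_k)=(0,\hat\Sigma_k)$. In all examples $(\xi_1,\dots,\xi_n)$ has a positive density, so the exact generator does not depend on the versions of the conditional expectations.

\subsection{Rougher Volatility}

The exponent in \eqref{eq:holder} cannot be lowered. Even an arbitrarily slowly diverging extra factor is too much.

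\begin{theorem}\label{thm:rough}
Let $\omega$ be continuous, non-decreasing and concave, with $\omega(0)=0$ and $\omega(t)/\sqrt t\to\infty$ as $t\downarrow0$. Let $\alpha\in(0,1)$. There is a martingale $X$ with
\[
 \Sigma_0=1,\qquad \tfrac78\le\Sigma_t\le\tfrac98,\qquad|\Sigma_t-\Sigma_s|\le\omega(|t-s|),\qquad \P(\Sigma\not\equiv1)=\alpha,
\]
whose exact generator converges to standard Brownian motion along a subsequence.
\end{theorem}

\begin{proof}
We may assume $\omega\le1$. Choose decreasing powers of two $\delta_j\le2^{-j}$, $j\ge1$, such that $\theta_j=\omega(\delta_j)/2$ satisfies $2^{-j}\theta_j^2/\delta_j\to\infty$. Divide $T_j=(2^{-j},2^{1-j}]$ into cells of length $\delta_j$. On such a cell $(c,c+\delta_j]$ put
\[
 \Sigma^*_t=1+\theta_j\Big(\frac14-\Big|\frac{t-c}{\delta_j}-\frac34\Big|\Big)^+\operatorname{sign}\big(W_{c+\delta_j/2}-W_c\big),
\]
and put $\Sigma_0^*=1$. This process is adapted and equals $1$ at the endpoints of all cells. By concavity, it has modulus $\omega/2$ within each cell, and hence modulus $\omega$ overall. Let $A$ be an event of probability $\alpha$ that is independent of $W$. Put $\Sigma=\Sigma^*$ on $A$ and $\Sigma=1$ otherwise, and let $X=\int\sqrt\Sigma\dd W$.

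Use the grid with $\delta=\delta_j$. Let $f_k$ be the conditional density of $\xi_k$ given $A$ and the earlier increments. It exists because each step ends with an interval on which $\Sigma^*$ is determined in advance. Put $h_k=h(f_k,\phi)$ and $y_k=\int x^2f_k$. The posterior odds of $A$ and the exact prediction are
\[
 o_k=\frac\alpha{1-\alpha}\prod_{i\le k}\frac{f_i(\xi_i)}{\phi(\xi_i)},\qquad \hat\Sigma_k=1+\frac{o_{k-1}}{1+o_{k-1}}(y_k-1).
\]
The sixth moments of $f_k$ are uniformly bounded. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:skew}
 |y_k-1|+\Big|\int x^3f_k\Big|\le Ch_k .
\end{equation}

Let $k^*=2^{1-j}/\delta_j$. Each of the first $k^*$ steps is a union of whole cells. Given $A$, these normalized increments are therefore independent, with mean $0$ and variance $1$. So $f_k$ is deterministic and $\hat\Sigma_k=1$ for $k\le k^*$. Under $\Q^n$, the variables $\xi_1,\dots,\xi_{k^*}$ are thus independent standard Gaussians.

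For a step in $T_j$, $f_k$ is the density of $U+(\frac12+\frac{\theta_j}{16}\operatorname{sign}U)^{1/2}U'$, with independent $U\sim\mathcal N(0,\frac12)$ and $U'\sim\mathcal N(0,1)$. Its third moment is $\frac3{16}\theta_j\E|U|$. By \eqref{eq:skew}, there is $c_1>0$ such that
\[
 \Q^n\big[\sqrt{o_{k^*}}\big]=\sqrt{o_0}\prod_{k\le k^*}\big(1-h_k^2/2\big)\le\sqrt{o_0}\,\exp\big(-c_12^{-j}\theta_j^2/\delta_j\big)\to0 .
\]
Thus the predictor concludes from its own samples that $A$ has not occurred.

It does not recover later. For $y\in[\frac78,\frac98]$ we have $\int(\phi_y-\phi)^2/\phi\le C(y-1)^2$. Together with \eqref{eq:skew}, this gives
\[
 \int\sqrt{f_k/\phi}\;\phi_{\hat\Sigma_k}=1-\frac{h_k^2}2+\int\big(\sqrt{f_k}-\sqrt\phi\big)\frac{\phi_{\hat\Sigma_k}-\phi}{\sqrt\phi}\le1-\frac{h_k^2}2+C\,o_{k-1}h_k^2 .
\]
For $0<\eta\le1/(2C)$, the process $(\sqrt{o_k})_{k\ge k^*}$, stopped when $o_k$ exceeds $\eta$, is therefore a $\Q^n$-supermartingale. By the maximal inequality, $\max_{k\ge k^*}o_k\to0$ in $\Q^n$-probability. Hence $\max_k|\hat\Sigma_k-1|\to0$ in $\Q^n$-probability. By Doob's inequality, the uniform distance between the generated path and the random walk with the independent Gaussian increments $\sqrt\delta\,\xi_k/\hat\Sigma_k^{1/2}$ tends to zero in $L^2$.
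\end{proof}

\subsection{Volatility Jumps and Sparse Histories}

Let $\beta\in(0,1)$, and let $\vartheta$ be a random time independent of $W$. Put $\Sigma_t=1$ for $t<\vartheta$ and $\Sigma_t=\beta$ for $t\ge\vartheta$. We consider two laws of $\vartheta$.
\begin{enumerate}[label=(\Alph*)]
\item $\vartheta$ is standard exponential. Then $\Sigma_0$ is known, $\Sigma$ has at most one jump, and \eqref{eq:holder} holds with $p=2$.
\item $\vartheta$ equals $0$ or $\infty$ with equal probability. Then Assumption~\ref{ass} holds, but $\Sigma_0$ is not known.
\end{enumerate}
Case (B) arises from a sparse history. Suppose that $X$ is Brownian on $[-2,0]$ and observed at times $-2$ and $0$, and that its later volatility is set by the sign of $2X_{-1}-X_{-2}-X_0$. This sign is independent of the observations.

\begin{theorem}\label{thm:jump}
For every $\eta>0$ there is $\beta\in(0,1)$ with the following property. In both cases (A) and (B), the open set $\mathcal U=\{x:\sup_{1/2\le t\le1}|x_t-x_{1/2}|<\beta^{1/4}\}$ and the exact generator satisfy
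\[
 \P(X\in\mathcal U)>\tfrac13,\qquad \limsup_{n\to\infty}\Q^n(\mathcal U)\le\eta .
\]
In particular, for $\eta\le1/3$, no subsequence of the generated laws converges to the law of $X$.
\end{theorem}

\begin{proof}
Doob's inequality gives $\P(X\in\mathcal U)\ge(1-e^{-1/2})(1-\sqrt\beta/2)$, which exceeds $1/3$ for small $\beta$.

Let $o_k$ be the odds of $\{\vartheta\le t_k\}$ given $\A_k$. Put $(\lambda,o_0)=(1,0)$ in case (A) and $(\lambda,o_0)=(0,1)$ in case (B). With $\ell=\phi_\beta/\phi$ and $y(u)=\beta+(1-\beta)u/\delta$, Bayes' formula gives
\[
 o_k=e^{\lambda\delta}\Big(o_{k-1}\ell(\xi_k)+\int_0^\delta\lambda e^{-\lambda u}\frac{\phi_{y(u)}(\xi_k)}{\phi(\xi_k)}\dd u\Big),\qquad \frac{e^{-\delta}}{1+o_{k-1}}\le\hat\Sigma_k\le1 .
\]
In particular, the sampling density satisfies $\phi_{\hat\Sigma_k}\le e^{\delta/2}\sqrt{1+o_{k-1}}\,\phi$.

Fix $\theta\in(0,1)$, and let $\Phi(o)=o/(1+\theta o)$. Since $\ell(\sqrt\beta z)\ge\beta^{-1/2}e^{-z^2/2}$, we have $\int_{\{\theta\ell<7\}}\phi_\beta\le\theta/7$ for all small $\beta$. For such $\beta$ and for $o\le1/\theta$,
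\[
 \int\Phi(o\ell)\,\phi=o\int\frac{\phi_\beta}{1+\theta o\ell}\le o\Big(\frac\theta7+\frac{1-\theta/7}{1+7o}\Big)=\frac{o(1+\theta o)}{1+7o}\le\frac{\Phi(o)}{1+o}.
\]
The last step uses $(1+o)(1+\theta o)^2\le(1+o)(1+3\theta o)\le1+7o$. Also $\Phi(c(o+o'))\le c(\Phi(o)+o')$ for $c\ge1$ and $o'\ge0$. Hence, on $\{o_{k-1}\le1/\theta\}$,
\[
 \Q^n[\Phi(o_k)\mid\xi_1,\dots,\xi_{k-1}]\le e^{3\delta/2}\big(\Phi(o_{k-1})+\delta\sqrt{2/\theta}\big).
\]
Stop when the odds exceed $1/\theta$, and use $\Phi(1/\theta)=1/(2\theta)$. This gives
\begin{equation}\label{eq:odds}
 \Q^n\big(\max_ko_k>1/\theta\big)\le2\theta e^{3/2}\big(1+\sqrt{2/\theta}\big)\le22\sqrt\theta .
\end{equation}

Outside this event, $\hat\Sigma_k\ge\theta/6$ for all $k$. Let $k'=\lceil n/2\rceil$. Let $\tau$ be the first $k\ge k'$ with $|x_{t_k}-x_{t_{k'}}|\ge2\beta^{1/4}$, and $\tau=n$ if there is none. The generated sequence is a martingale with $\hat\Sigma_k\le1$, so
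\[
 \Q^n\Big[\sum_{k'<k\le\tau}\delta\hat\Sigma_k\Big]=\Q^n\big[|x_{t_\tau}-x_{t_{k'}}|^2\big]\le8\sqrt\beta+2\delta\,\Q^n\big[\max_k\xi_k^2\big]=8\sqrt\beta+o(1).
\]
On $\mathcal U$ we have $\tau=n$. With \eqref{eq:odds}, we obtain $\limsup_n\Q^n(\mathcal U)\le22\sqrt\theta+96\sqrt\beta/\theta$. Choose first $\theta$ and then $\beta$ small. The last claim follows from the portmanteau theorem.
\end{proof}

\subsection{Less Accurate Predictions}

The condition $\mathcal E_n\to0$ asks for a root-mean-square error $o(\sqrt\delta)$ in the diffusion coefficient. This order cannot be relaxed.

\begin{theorem}\label{thm:accuracy}
Let $X$ be a standard Brownian motion, and let $c_n\to\infty$. There are predictors with $\mu_k^n=0$ and $1\le\Sigma_k^n\le2$ such that
\[
 \P(\mathcal E_n\le c_n)\to1,\qquad\max_k\E|\Sigma_k^n-1|\to0,
\]
while the generated terminal value converges in law to $\mathcal N(0,3/2)$.
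\end{theorem}

\begin{proof}
We may assume $0<c_n\le\sqrt n$. Put $\theta_n=\sqrt{c_n/n}$ and $n'=\lfloor n/2\rfloor$. Let $A_n=\{\frac1{n'}\sum_{i\le n'}\xi_i^2>1+\theta_n/2\}$. Take $\Sigma_k^n=1+\theta_n$ for $k\le n'$ and $\Sigma_k^n=1+\1_{A_n}$ for $k>n'$. Chebyshev's inequality gives $\P(A_n)\le C/c_n$ and $\Q^n(A_n)\ge1-C/c_n$. Outside $A_n$ we have $\mathcal E_n=n'\theta_n^2\le c_n$. With probability tending to one, the generator uses variance $1+\theta_n$ on the first half and variance $2$ on the second. All claims follow.
\end{proof}

Consequently, the stability hypothesis in \citet[Theorem~6.3]{CKT} cannot be deduced from $L^1$-convergence of bounded coefficient estimates alone.

Theorems~\ref{thm:rough}--\ref{thm:accuracy} show that the hypotheses of Theorem~\ref{thm:main} are sharp as conditions on a class of processes and predictors. They do not say that the generator fails for every process outside that class. In particular, we leave open whether it converges for specific rough models, such as $\Sigma=\exp(B^H)$ with $H<1/2$.

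\appendix
\section{Two Standard Lemmas}

In the first lemma, $(\F_t)$ is the augmented filtration of $O$ and $X$, as in Section~\ref{sec:step}.

\begin{lemma}\label{lem:filtration}
Let $V\in L^1$ and $t\in(0,T]$. For each $n$ let $t_{j_n}<t$ be a point of the $n$-th grid, with $t_{j_n}\to t$. Then $\E[V\mid\A_{j_n}]$ and $\E[V\mid\F_{t_{j_n}}]$ both converge to $\E[V\mid\F_{t-}]$ in $L^1$.
\end{lemma}

\begin{proof}
Since $\A_{j_n}\subseteq\F_{t_{j_n}}\subseteq\F_{t-}$, we may assume that $V$ is $\F_{t-}$-measurable. By density in $L^1$, we may also assume that $V$ is a bounded continuous function of $O$ and of finitely many $X_s$ with $s<t$. Round these times down to the grid. For large $n$ this gives $\A_{j_n}$-measurable variables, and they converge to $V$ in $L^1$ because $X$ is continuous. Both claims follow, since conditional expectation is a contraction in $L^1$.
\end{proof}

The second lemma is a discrete form of the variation bounds in \citet[Section~V.4]{JS}.

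\begin{lemma}\label{lem:hellinger}
Let $Q$ and $Q'$ be laws of $(O,\xi_1,\dots,\xi_n)$ with the same law of $O$ and with transition kernels $q_k$ and $q_k'$. Put $\mathcal H=\sum_kh^2(q_k,q_k')$. Then, for every $\eta>0$,
\[
 \sup_A|Q(A)-Q'(A)|\le Q(\mathcal H>\eta)+2\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Let $Q''$ use the kernel $q_k'$ if $\sum_{i\le k}h^2(q_i,q_i')\le\eta$, and $q_k$ otherwise. The squared Hellinger distance between two joint laws is at most that between their first marginals plus the supremum of that between their conditional laws. Backward induction therefore gives $h^2(Q,Q'')\le\eta$. Hence $|Q(A)-Q''(A)|\le\sqrt\eta$ for all $A$. The laws $Q'$ and $Q''$ agree on $\{\mathcal H\le\eta\}$, so
\[
 |Q'(A)-Q''(A)|\le Q''(\mathcal H>\eta)\le Q(\mathcal H>\eta)+\sqrt\eta .\qedhere
\]
\end{proof}

\end{document}
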